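# The Variance Floor of Multi-Head Attention: A Sharp Limit on Decorrelation and the Optimal Token Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

When attention heads are viewed as Nadaraya-Watson (NW) estimators, the variance of their average is governed by the covariance between heads. That covariance depends on the key subspaces, and also on the distribution of the tokens. We ask how far heads can be decorrelated when *both* may be chosen, and we find the exact limit.

Take $n$ independent tokens with any density on $\mathbb R^p$, responses with noise variance $\sigma^2$, and a weighted average of any number of Gaussian-kernel heads of key dimension $k<p$ whose bandwidths satisfy the usual consistency conditions. We prove that the integrated variance is asymptotically at least

$$\frac{\sigma^2}{n}\cdot\frac{\Gamma(p)\,\Gamma(p-2k)}{\Gamma(p-k)^2}$$

when $2k<p$. When $2k\ge p$, a variance of order $1/n$ is impossible. No moment or smoothness condition is imposed on the tokens.

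The constant is sharp. It is attained by uniformly random heads when the token density is proportional to $(1-|x|^2)_+^{(k-1)/2}$. Gaussian tokens are strictly worse: their bound is the same expression with $p-1$ in place of $p$. Behind these facts is a sharp majorization theorem for the whole spectrum of an average of conditional expectations given linear projections. It also yields a nonlinear Welch bound for finitely many heads, which can be exponentially stronger than the classical one.

## 1. Introduction

### 1.1 Background and Motivation

Fokoué (2026) treats multi-head attention (MHA) as an ensemble of NW estimators, one in each key subspace. That paper identifies inter-head covariance as the obstacle to variance reduction. It measures the obstacle by a Head Diversity Index (HDI), built from squared cosines of principal angles, and recommends mutually orthogonal subspaces when they fit, that is, when $Hk\le p$ for $H$ heads.

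With at most $p/k$ heads, averaging reduces variance by a bounded factor. Larger reductions require overlapping subspaces, and the covariance then leaves a floor, as the correlation between trees does in a random forest (Breiman, 2001).

Angles do not determine this floor. The same two subspaces can carry independent keys under one token distribution and strongly dependent keys under another. In a Transformer the token distribution is itself produced by learned layers. This leads to our question.

> Over all token distributions and all arrangements of heads, how low can the variance floor be, and which token distribution reaches it?

It is not obvious that any obstruction survives this much freedom. On a torus, for instance, the uniform distribution admits infinitely many pairwise independent linear keys. We show that in $\mathbb R^p$ there is an obstruction, that it comes from counting polynomials, and that the count is exact.

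### 1.2 Summary of Contributions

Write $(a)_j=a(a+1)\cdots(a+j-1)$ and set

$$M_j=\frac{(k)_j}{j!},\qquad N_j=\frac{(p)_j}{j!},\qquad \lambda_j=\frac{M_j}{N_j}.$$

Thus $M_j$ and $N_j$ count the monomials of degree $j$ in $k$ and in $p$ variables, and $\lambda_j$ decreases strictly from $1$ to $0$. Gauss's evaluation of ${}_2F_1(k,k;p;1)$ gives

$$F(p,k):=\sum_{j\ge0}M_j\lambda_j=\frac{\Gamma(p)\Gamma(p-2k)}{\Gamma(p-k)^2}=\prod_{i=1}^k\frac{p-i}{p-k-i}\qquad(2k<p).\tag{1.1}$$

The terms are of order $j^{2k-p-1}$, so $F(p,k)=\infty$ when $2k\ge p$.

1. **The Spectral Floor Theorem (Theorem 4.3).** For every token density and every distribution of heads, the limiting ensemble operator is either noncompact or has eigenvalues that weakly majorize the sequence in which $\lambda_j$ is repeated $N_j$ times.

2. **The Variance Floor Theorem (Theorem 4.4).** Every ensemble of localizing NW heads has asymptotic variance at least $F(p,k)\sigma^2/n$.

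3. **The Optimal Token Theorems (Theorems 5.1–5.3).** One explicit density attains all the eigenvalue inequalities at once, and finite ensembles of NW heads attain the variance floor asymptotically. The density is unique up to affine maps if $k=1$ or if the head distribution is absolutely continuous.

4. **The Nonlinear Welch Bound (Theorem 6.1).** For each fixed $H$ we bound the average inter-head covariance from below. The bound becomes sharp as $H\to\infty$.

### 1.3 Relation to Prior Work

The ensemble formulation and the focus on covariance are from Fokoué (2026). Yamagiwa, Takase and Shimodaira (2026) use principal angles to compare the heads of trained models.

The closest inequalities we know are the bound of Welch (1974), its version for subspaces (Conway, Hardin and Sloane, 1996), and its higher-order versions (Bachoc and Ehler, 2013). These bound functions of the angles alone. For many heads and square-integrable tokens, the subspace bound gives the covariance floor $1+k^2/p$. This is the sum of the first two terms of (1.1), whereas $F(p,k)\ge e^{k^2/p}$. Counting symmetric tensors is a standard route to Welch bounds (Datta, Howard and Cochran, 2012). We borrow that idea and apply it to all degrees at once, in the inner product of an arbitrary token distribution.

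The identification of mean square contingency with a Hilbert-Schmidt norm is classical (Lancaster, 1958; Rényi, 1959).

Theorem 5.1 diagonalizes a weighted Radon transform. Its case $k=1$ is known (Davison, 1981; Petrushev, 1998), and weighted X-ray transforms, corresponding to $k=p-1$, were decomposed by Maass (1987). We give a short proof for all $k$. To our knowledge, the lower bound over all densities and the extremal role of this particular weight are new, including for $k=1$.

## 2. Setup: Attention Heads and Their Noise Covariance

### 2.1 Notation and the NW Heads

Fix $1\le k<p$; our $k$ is the usual $d_k$. Let $X,X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^p$, where $X$ is the query. Let $Y_i=m(X_i)+\varepsilon_i$ with $m\in L^2(f)$. The errors are i.i.d., independent of the tokens, and centered with variance $\sigma^2>0$.

A head is a matrix $W\in\mathbb R^{p\times k}$ of rank $k$. Its kernel, weights and output are

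$$\kappa_W(x,y)=e^{-|W^\top(x-y)|^2/2},\qquad w_i^W(x)=\frac{\kappa_W(x,X_i)}{\sum_l\kappa_W(x,X_l)},\qquad \hat m_W(x)=\sum_iw_i^W(x)Y_i.$$

This is softmax attention with tied query and key matrices, with half the squared norm of the key subtracted from each score (compare Kim, Papamakarios and Mnih, 2021). The subtraction makes the kernel localize at the query, as the classical NW expansions used in Fokoué (2026) require. All our statements about attention concern these heads.

Let $V=\mathrm{Range}(W)$, let $P_V$ be the orthogonal projection onto $V$, and let the columns of $U\in\mathbb R^{p\times k}$ be an orthonormal basis of $V$. Then $WW^\top=UB^{-2}U^\top$ for a positive definite *bandwidth matrix* $B$. We call $U^\top X$ the key. The ensemble is

$$\mathrm{MHA}(x)=\sum_{h=1}^H\alpha_h\hat m_{W_h}(x),\qquad \alpha_h\ge0,\quad\sum_h\alpha_h=1.$$

The number of heads, the weights and the matrices may depend on $n$, $f$ and $m$, but not on the sample.

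**Assumption 2.1 (Localizing heads).** As $n\to\infty$, we have $\max_h\|B_h\|\to0$ and $\min_h n\det B_h\to\infty$.

These are the standard bandwidth conditions for estimating the regression of $Y$ on the key.

### 2.2 The Variance Inflation Factor

**Definition 2.1.** Set

$$C_n(W,W')=n\,\mathbb E\sum_{i=1}^nw_i^W(X)\,w_i^{W'}(X),\qquad \mathrm{VIF}_n=\sum_{h,h'}\alpha_h\alpha_{h'}C_n(W_h,W_{h'}).$$

The expected covariance of two heads given the tokens is $\sigma^2C_n/n$. Hence the integrated variance and the integrated mean squared error of MHA are both at least $\sigma^2\mathrm{VIF}_n/n$. Equality holds when $m$ is constant.

**Remark 2.1 (The baseline).** Cauchy-Schwarz gives $\mathrm{VIF}_n\ge1$. If two heads have independent keys, their weight vectors are independent with entries of mean $1/n$, so $C_n=1$ exactly. Full decorrelation therefore corresponds to covariance $\sigma^2/n$, rather than zero.

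## 3. The Limiting Ensemble Operator

For $V$ in the Grassmannian $\mathrm{Gr}(p,k)$, let $E_Vg=\mathbb E[g(X)\mid P_VX]$. This is an orthogonal projection on $L^2(f)$. For a probability measure $\mu$ on $\mathrm{Gr}(p,k)$, define the *ensemble operator* by the weak integral

$$T_{f,\mu}=\int E_V\,d\mu(V),\qquad 0\preceq T_{f,\mu}\preceq I.$$

We write $\|\cdot\|_{\rm HS}$ for the Hilbert-Schmidt norm, which may be infinite. Kernels of operators are taken with respect to $f(y)\,dy$, and their norms and inner products are those of $L^2(f\otimes f)$.

For $G\in L^1(\mathbb R^p)$, let $G_U\in L^1(\mathbb R^k)$ be its pushforward under $x\mapsto U^\top x$. Let $\varphi_B$ be the $N(0,B^2)$ density. For $\delta\ge0$ define

$$r_{U,B,\delta}(x,y)=\frac{\varphi_B(U^\top(x-y))}{\delta+(\varphi_B*f_U)(U^\top x)}.$$

For a head $W$, let $r_W$ be this kernel with $\delta=(n(2\pi)^{k/2}\det B)^{-1}$. Equivalently,

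$$r_W(x,y)=\frac{n\,\kappa_W(x,y)}{1+n\,\mathbb E\kappa_W(x,X)}.$$

**Lemma 3.1 (Finite-sample comparison).** For all $n$, $W$ and $W'$, we have $C_n(W,W')\ge\langle r_W,r_{W'}\rangle$.

*Proof.* By exchangeability, $C_n=n^2\,\mathbb E[w_1^W(X)w_1^{W'}(X)]$. Condition on $X=x$ and $X_1=y$. Since $\kappa\le1$, the two denominators have conditional means at most $1+n\mathbb E\kappa_W(x,X)$ and $1+n\mathbb E\kappa_{W'}(x,X)$. The function $(a,b)\mapsto1/(ab)$ is convex and decreasing on $(0,\infty)^2$. Jensen's inequality gives the claim. ∎

**Lemma 3.2 (Convergence of a head).** Suppose $U_n\to U$, $\|B_n\|\to0$ and $\delta_n\to0$, and let $V=\mathrm{Range}(U)$. For bounded measurable $g,g'$,

$$\langle r_{U_n,B_n,\delta_n},\,g'\otimes g\rangle\to\langle g',E_Vg\rangle.$$

The right side is continuous in $V$.

*Proof.* Write $U_n=O_nU$ with orthogonal matrices $O_n\to I$. For $G\in L^1$ we have $G_{U_n}=(G\circ O_n)_U$. Rotations act continuously on $L^1$ and pushforward is a contraction, so $G_{U_n}\to G_U$ in $L^1$. Hence also $\varphi_{B_n}*G_{U_n}\to G_U$ in $L^1$.

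The left side of the claim equals

$$\int(g'f)_{U_n}\,\frac{\varphi_{B_n}*(gf)_{U_n}}{\delta_n+\varphi_{B_n}*f_{U_n}}\,du.$$

The fraction is bounded by $\|g\|_\infty$. Every subsequence has a further subsequence along which it converges to $(gf)_U/f_U$ almost everywhere on $\{f_U>0\}$. Off that set, $(g'f)_U$ vanishes almost everywhere. By dominated convergence the integral tends to $\int(g'f)_U(gf)_U/f_U=\langle g',E_Vg\rangle$.

The same argument without $\varphi_{B_n}$ and $\delta_n$ proves continuity. ∎

Let $\chi^2(V,V')\in[0,\infty]$ be the $\chi^2$-divergence of the law of $(P_VX,P_{V'}X)$ from the product of its marginals.

**Proposition 3.3 (Covariance and contingency).** For two localizing heads with fixed ranges $V$ and $V'$,

$$\liminf_n C_n(W,W')\ \ge\ 1+\chi^2(V,V')=\|E_VE_{V'}\|_{\rm HS}^2.$$

*Proof.* Fix bases $U,U'$, and let $\nu$ be the joint law of the two keys on $\mathbb R^{2k}$. Then

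$$\langle r_W,r_{W'}\rangle=\int\frac{((\varphi_B\otimes\varphi_{B'})*\nu)(u,v)}{(\delta+\varphi_B*f_U(u))\,(\delta'+\varphi_{B'}*f_{U'}(v))}\,d\nu(u,v).$$

The denominator tends to $f_U(u)f_{U'}(v)\in(0,\infty)$ in $\nu$-probability.

If $V\cap V'=\{0\}$, then $\nu$ has a density $q$, and the numerator tends to $q$ in $\nu$-probability. Lemma 3.1 and Fatou's lemma give the lower bound $\int q^2/(f_U\otimes f_{U'})=1+\chi^2$. This is also the squared norm of the kernel of $E_VE_{V'}$, which is $q/(f_U\otimes f_{U'})$ evaluated at $(U^\top x,U'^\top y)$.

If $V\cap V'\ne\{0\}$, then $E_VE_{V'}$ fixes an infinite-dimensional space and $\nu$ lies on a proper subspace $S$. Both quantities on the right are infinite. Tile $\mathbb R^{2k}$ by translates of $\mathrm{diag}(B,B')[0,1)^{2k}$. On a cell $Q$ the numerator is at least $c_k\nu(Q)/|Q|$. The cells meeting a fixed bounded part of $S$ have total volume tending to zero. So, for any fixed $K$, those among them with $\nu(Q)\le K|Q|$ have total $\nu$-mass tending to zero. The numerator therefore tends to infinity in $\nu$-probability, and Fatou's lemma applies again. ∎

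**Remark 3.1 (What the HDI measures).** Suppose the tokens are centered with identity covariance. Compressing $E_VE_{V'}$ to affine functions of the two keys gives $\chi^2(V,V')\ge\sum_i\cos^2\theta_i$, where the $\theta_i$ are the principal angles. The sum used in the HDI is thus the contribution of polynomials of degree one. It bounds the limiting covariance from below. The next section accounts for all degrees.

## 4. The Spectral Floor and the Variance Floor

### 4.1 Compactness Forces Light Tails

Our argument uses polynomials, so we first show that heavy tails offer no way around it. Let $Z$ be the range of the matrix $\int P_V\,d\mu$. Then $V\subseteq Z$ for $\mu$-almost every $V$.

**Lemma 4.1 (Automatic moments).** If $T=T_{f,\mu}$ is compact, then $P_ZX$ has finite moments of every order.

*Proof.* Let $2c\le1$ be the least positive eigenvalue of $\int P_V\,d\mu$, and put $\rho=\sqrt c<1$. If $P_Zx\ne0$, then $|P_Vx|^2/|P_Zx|^2$ lies in $[0,1]$ and has $\mu$-mean at least $2c$. Hence

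$$\mu\{V:|P_Vx|\ge\rho|P_Zx|\}\ge c.$$

Let $A_t=\{|P_ZX|>t\}$. We may assume $\mathbb P(A_t)>0$ for all $t$. The event $\{|P_VX|>\rho t\}$ is determined by $P_VX$ and is contained in $A_{\rho t}$. Since $E_V$ preserves positivity,

$$\langle 1_{A_t},T1_{A_{\rho t}}\rangle\ge\int\mathbb P(A_t,\ |P_VX|>\rho t)\,d\mu(V)\ge c\,\mathbb P(A_t).$$

The unit vectors $e_t=1_{A_t}/\sqrt{\mathbb P(A_t)}$ tend weakly to zero as $t\to\infty$, so $\|Te_t\|\to0$. The last display and Cauchy-Schwarz give

$$\frac{\mathbb P(A_t)}{\mathbb P(A_{\rho t})}\le c^{-2}\|Te_t\|^2\to0.$$

Iterating along $t=\rho^{-i}$ shows that $\mathbb P(A_t)$ decays faster than every power of $t$. ∎

### 4.2 Counting Polynomials

Suppose for now that $f$ has all moments. Let $\mathcal P_j\subset L^2(f)$ be the polynomials of degree at most $j$. Let $\mathcal O_j=\mathcal P_j\ominus\mathcal P_{j-1}$, with $\mathcal P_{-1}=\{0\}$. Write $Q_j$ and $\Pi_j$ for the orthogonal projections onto $\mathcal P_j$ and $\mathcal O_j$. Let $\mathcal P_j(V)\subseteq\mathcal P_j$ consist of the polynomials in $P_Vx$.

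A nonzero polynomial is nonzero in $L^2(f)$, because $f$ is a density. Therefore

$$\dim\mathcal O_j=N_j,\qquad\dim\mathcal P_j(V)=\sum_{i\le j}M_i.$$

Since $E_V$ fixes $\mathcal P_j(V)$,

$$\operatorname{tr}(Q_jE_VQ_j)=\sum_{i\le j}M_i+\sum_e\|E_Ve\|^2,\tag{4.1}$$

where $e$ runs over an orthonormal basis of $\mathcal P_j\ominus\mathcal P_j(V)$.

**Lemma 4.2 (Deficit identity).** For a Hilbert-Schmidt operator $A$, put $\Delta_j(A)=\operatorname{tr}(Q_jAQ_j)-\sum_{i\le j}M_i$. Put $L_J=\sum_{j\le J}\lambda_j\Pi_j$. Then

$$\|A\|_{\rm HS}^2=\sum_{j\le J}M_j\lambda_j+\|A-L_J\|_{\rm HS}^2+2\sum_{j<J}(\lambda_j-\lambda_{j+1})\Delta_j(A)+2\lambda_J\Delta_J(A).$$

*Proof.* We have $\|L_J\|_{\rm HS}^2=\sum_{j\le J}M_j\lambda_j$ and

$$L_J=\sum_{j<J}(\lambda_j-\lambda_{j+1})Q_j+\lambda_JQ_J.$$

Also $\Delta_j(A)=\langle A-L_J,Q_j\rangle_{\rm HS}$ for $j\le J$. Now expand $\|L_J+(A-L_J)\|_{\rm HS}^2$. ∎

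### 4.3 The Two Floor Theorems

Let $\tau_1^*\ge\tau_2^*\ge\cdots$ list each $\lambda_j$ exactly $N_j$ times.

**Theorem 4.3 (Spectral Floor).** Let $f$ be any density on $\mathbb R^p$ and $\mu$ any probability measure on $\mathrm{Gr}(p,k)$. If $T=T_{f,\mu}$ is compact, with eigenvalues $\tau_1\ge\tau_2\ge\cdots$, then

$$\sum_{i\le r}\tau_i\ \ge\ \sum_{i\le r}\tau_i^*\qquad\text{for every }r\ge1.\tag{4.2}$$

In all cases, $\operatorname{tr}T^s\ge\sum_jN_j\lambda_j^s$ for every $s\ge1$. In particular,

$$\|T_{f,\mu}\|_{\rm HS}^2\ge F(p,k).$$

*Proof.* If $T$ is not compact, all these traces are infinite. Assume it is compact.

Replace the component of $X$ in $Z^\perp$ by an independent standard Gaussian vector. The new token law has a density, and by Lemma 4.1 it has all moments. The old and new ensemble operators agree on functions of $P_ZX$, and each vanishes on the orthogonal complement of those functions. Their nonzero eigenvalues coincide, so we may assume that $f$ has all moments.

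Integrating (4.1) gives $\Delta_J(T)\ge0$ for every $J$. For $r=\dim\mathcal P_J$, Ky Fan's maximum principle yields

$$\sum_{i\le r}\tau_i\ge\operatorname{tr}(Q_JTQ_J)\ge\sum_{j\le J}M_j=\sum_{i\le r}\tau_i^*.$$

Between consecutive values of this form, the left side of (4.2) is concave in $r$ and the right side is affine. This proves (4.2) for every $r$.

By convexity, $\tau_i^s-(\tau_i^*)^s\ge s(\tau_i^*)^{s-1}(\tau_i-\tau_i^*)$. The coefficients $s(\tau_i^*)^{s-1}$ are nonnegative and nonincreasing. Summation by parts and (4.2) give the trace inequality. ∎

**Theorem 4.4 (Variance Floor).** For every token density $f$ and every sequence of ensembles satisfying Assumption 2.1, with no restriction on the number of heads,

$$\liminf_{n\to\infty}\mathrm{VIF}_n\ \ge\ \inf_\mu\|T_{f,\mu}\|_{\rm HS}^2\ \ge\ F(p,k).$$

*Proof.* Put $\bar r_n=\sum_h\alpha_hr_{W_h}$. By Lemma 3.1, $\mathrm{VIF}_n\ge\|\bar r_n\|^2$.

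Let $\mu_n$ place mass $\alpha_h$ at $V_h$. Pass to a subsequence realizing the lower limit. Since the Grassmannian is compact, we may also assume that $\mu_n\to\mu$ weakly.

Fix bounded $g,g'$. Matrices with orthonormal columns form a compact set, so Lemma 3.2 and Assumption 2.1 imply

$$\max_h\big|\langle r_{W_h},g'\otimes g\rangle-\langle g',E_{V_h}g\rangle\big|\to0.$$

By continuity in $V$, it follows that $\langle\bar r_n,g'\otimes g\rangle\to\langle g',T_{f,\mu}g\rangle$.

Choose an orthonormal basis $(e_a)$ of $L^2(f)$ consisting of bounded functions. Fatou's lemma gives

$$\liminf_n\|\bar r_n\|^2=\liminf_n\sum_{a,b}\langle\bar r_n,e_a\otimes e_b\rangle^2\ge\|T_{f,\mu}\|_{\rm HS}^2.$$

Theorem 4.3 finishes the proof. ∎

## 5. The Optimal Token Distribution

By Lemma 4.2, equality requires $T$ to act as a single scalar on each space $\mathcal O_j$. Rotational symmetry does not ensure this, since $\mathcal O_j$ is a reducible representation of the orthogonal group for $j\ge2$. Nevertheless, one density meets all these conditions. Define

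$$f_*(x)\propto(1-|x|^2)^{(k-1)/2}\,1_{\{|x|<1\}}.$$

This is the law of the first $p$ coordinates of a uniform point on the sphere $S^{p+k}\subset\mathbb R^{p+k+1}$. Under $f_*$ every key has the same density,

$$\psi(u)\propto(1-|u|^2)_+^{\gamma},\qquad\gamma=(p-1)/2.$$

Let $\mu_*$ be the rotation-invariant probability measure on $\mathrm{Gr}(p,k)$. In this section $c$ and $C$ denote positive constants that depend only on $p$ and $k$.

### 5.1 The Exact Spectrum

We use one standard consequence of the Funk-Hecke formula (see Beckner, 1993). For $0<a<d/2$, the operator on $L^2(S^d)$ with kernel proportional to $(1-\xi\cdot\eta)^{-a}$, normalized to fix constants, acts on spherical harmonics of degree $j$ by the scalar $(a)_j/(d-a)_j$.

**Theorem 5.1 (Extremal spectrum).** The operator $T_*=T_{f_*,\mu_*}$ equals $\sum_{j\ge0}\lambda_j\Pi_j$. Hence every inequality in Theorem 4.3 is an equality for $(f_*,\mu_*)$.

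*Proof.* **Step 1: the kernel.** We argue as for the formula of Fuglede (1958), keeping track of the weights. For $|x|<1$,

$$E_Vg(x)=\frac{c}{(1-|P_Vx|^2)^\gamma}\int_{V^\perp}(gf_*)(x+z)\,dz.$$

Use polar coordinates $z=r\omega$ in $V^\perp$. Choosing $V$ uniformly and then a uniform unit vector $\omega\perp V$ gives the same joint law as choosing $\omega$ uniformly and then a uniform $V\subseteq\omega^\perp$. Moreover, $r^{p-k-1}dr\,d\omega$ is a multiple of $|z|^{-k}dz$ on $\mathbb R^p$. So $T_*$ has kernel

$$t(x,y)=c\,|x-y|^{-k}\;\mathbb E_{V\perp(y-x)}\,(1-|P_Vx|^2)^{-\gamma}.$$

Let $w$ be the component of $x$ orthogonal to $y-x$. For a uniform $k$-subspace of the $(p-1)$-dimensional space $(y-x)^\perp$,

$$\mathbb E|P_Vx|^{2j}=|w|^{2j}\,\frac{(k/2)_j}{(\gamma)_j}.$$

By the binomial series, the expectation in $t$ equals

$$\sum_j\frac{(k/2)_j}{j!}|w|^{2j}=(1-|w|^2)^{-k/2}.$$

Since $|x-y|^2|w|^2=|x|^2|y|^2-(x\cdot y)^2$, we obtain

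$$t(x,y)=c\,\big[(1-x\cdot y)^2-(1-|x|^2)(1-|y|^2)\big]^{-k/2}.\tag{5.1}$$

**Step 2: lifting to the sphere.** Let $\zeta$ be one coordinate of a uniform point on $S^k$. Its odd moments vanish, and $\mathbb E\zeta^{2j}=(1/2)_j/((k+1)/2)_j$. We have

$$(k)_{2j}=4^j(k/2)_j\big((k+1)/2\big)_j,\qquad(2j)!=4^jj!\,(1/2)_j.$$

For $a>s\ge0$, the binomial series therefore gives

$$\mathbb E(a-s\zeta)^{-k}=a^{-k}\sum_j\frac{(k/2)_j}{j!}\Big(\frac sa\Big)^{2j}=(a^2-s^2)^{-k/2}.\tag{5.2}$$

Let $\xi,\eta$ be independent and uniform on $S^{p+k}$, with first $p$ coordinates $x$ and $y$. Given $x$ and $y$, the product $\xi\cdot\eta$ is distributed as $x\cdot y+\zeta\sqrt{(1-|x|^2)(1-|y|^2)}$. By (5.1) and (5.2),

$$t(x,y)=c\,\mathbb E\big[(1-\xi\cdot\eta)^{-k}\,\big|\,x,y\big].$$

Identify $L^2(f_*)$ with the functions on $S^{p+k}$ that are invariant under orthogonal transformations of the last $k+1$ coordinates. The operator with kernel $c(1-\xi\cdot\eta)^{-k}$ preserves this subspace, and the last display says that its restriction is $T_*$. It fixes constants because $T_*$ does. Since $k<(p+k)/2$, it acts on harmonics of degree $j$ by $(k)_j/(p)_j=\lambda_j$.

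**Step 3: the eigenspaces.** A polynomial $q\in\mathcal O_j$ lifts to a sum of spherical harmonics of degrees $i\le j$. Each component is invariant in the above sense. It is therefore a polynomial in $x$ and in the squared norm $1-|x|^2$ of the remaining coordinates, and so belongs to $\mathcal P_i$. As $q\perp\mathcal P_{j-1}$, the components with $i<j$ vanish. Hence $T_*q=\lambda_jq$. Polynomials are dense in $L^2(f_*)$, which completes the proof. ∎

### 5.2 Attainment by Finite Ensembles

**Theorem 5.2 (The floor is attained).** Let $2k<p$ and $f=f_*$. Give equal weights to $H$ heads with bandwidth matrix $bI$ and with ranges drawn independently from $\mu_*$. Suppose that

$$b\to0,\qquad Hb^k\to\infty,\qquad nb^{k+\gamma}/\log n\to\infty.$$

Then $\mathrm{VIF}_n\to F(p,k)$ in mean over the draw of the heads. In particular, some deterministic sequence of ensembles attains the bound of Theorem 4.4.

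*Proof.* **Step 1: the denominators.** Write $\varphi_b=\varphi_{bI}$ and $d_b=\varphi_b*\psi$. For $|u|\le1$ and $b\le1$ we claim

$$c(1-|u|+b)^\gamma\le d_b(u)\le C(1-|u|+b)^\gamma.\tag{5.3}$$

The upper bound follows from $\psi(u+bz)\le C(1-|u|+b)^\gamma(1+|z|)^\gamma$. For the lower bound, integrate over the ball with center $(1-b/2)u$ and radius $b/4$. Its points $v$ satisfy $|v-u|\le b$ and $1-|v|\ge(1-|u|+b)/4$. In particular, $\psi\le Cd_b$.

**Step 2: symmetrization.** With $u=U^\top x$ and $v=U^\top y$, put

$$s_{V,b}(x,y)=\frac{\varphi_b(u-v)}{d_b(u)},\qquad\tilde s_{V,b}(x,y)=\frac{\varphi_b(u-v)}{\sqrt{d_b(u)d_b(v)}}.$$

Let $t_b$ and $\tilde t_b$ be their averages under $\mu_*$. We record three facts.

(a) The operator $\tilde S$ with kernel $\tilde s_{V,b}$ is positive semidefinite, because the Gaussian kernel is. Schur's test with the function $\sqrt{d_b}$ gives $\|\tilde S\|\le1$. Also $\tilde S=E_V\tilde SE_V$, so $0\preceq\tilde S\preceq E_V$. After averaging, the operator with kernel $\tilde t_b$ lies between $0$ and $T_*$. Hence $\|\tilde t_b\|^2\le\|t\|^2=F(p,k)$.

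(b) In $L^1(f_*\otimes f_*)$ we have $t_b-\tilde t_b\to0$. Indeed, with $v=u+bz$,

$$\|s_{V,b}-\tilde s_{V,b}\|_1=\int_{|u|<1}\int\varphi_1(z)\left|\frac{\psi(u)\psi(v)}{d_b(u)}-\frac{\psi(u)\psi(v)}{\sqrt{d_b(u)d_b(v)}}\right|dz\,du.$$

This does not depend on $V$. The absolute value is bounded, since $\psi\le Cd_b$, and it tends to zero pointwise.

(c) For $b\le1/2$, (5.3) gives

$$\frac{s_{V,b}}{\tilde s_{V,2b}}\le Ce^{-3|u-v|^2/(8b^2)}\,(1+|u-v|/b)^{\gamma/2}\le C.$$

Thus $0\le t_b\le C\,\tilde t_{2b}$.

By Lemma 3.2 with $\delta=0$ and dominated convergence in $V$, we have $\langle t_b,g'\otimes g\rangle\to\langle t,g'\otimes g\rangle$ for bounded $g,g'$. By (b), the same holds for $\tilde t_b$. With (a), this gives $\tilde t_b\to t$ weakly in $L^2$, and then strongly, since $\|\tilde t_b\|\le\|t\|$. Now (b) shows that $t_b\to t$ in measure, and (c) shows that the functions $t_b^2$ are uniformly integrable along any sequence $b\to0$. Therefore

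$$\|t_b\|^2\to F(p,k).\tag{5.4}$$

**Step 3: finite $n$ and $H$.** By (5.3), $\mathbb E\kappa_W(x,X)\ge cb^{k+\gamma}$ for $|x|<1$. Fix $\eta\in(0,1)$. By Chernoff's bound for variables in $[0,1]$, the denominator of a head at $x$ falls below $1-\eta$ times its mean with probability at most $\exp(-c\eta^2nb^{k+\gamma})$.

Outside this event, $w_i^W(x)\le s_{V,b}(x,X_i)/((1-\eta)n)$. In all cases, $\sum_iw_i^Ww_i^{W'}\le1$. So for every pair of heads,

$$C_n(W,W')\le(1-\eta)^{-2}\langle s_{V,b},s_{V',b}\rangle+2n\,e^{-c\eta^2nb^{k+\gamma}}.$$

For the diagonal terms, $\|s_{V,b}\|^2\le\varphi_b(0)\int\psi/d_b\le Cb^{-k}$. Averaging over the draw of the heads gives

$$\mathbb E\,\mathrm{VIF}_n\le(1-\eta)^{-2}\Big(\|t_b\|^2+\frac{C}{Hb^k}\Big)+o(1).$$

By (5.4), and since $\eta$ is arbitrary, $\limsup\mathbb E\,\mathrm{VIF}_n\le F(p,k)$.

Theorem 4.4 applies to every deterministic choice of the ranges. Hence $\mathrm{VIF}_n\ge F(p,k)-o(1)$ uniformly over the draw. The two bounds give $\mathbb E|\mathrm{VIF}_n-F(p,k)|\to0$. ∎

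### 5.3 Uniqueness

An invertible affine change of the tokens can be absorbed into the key matrices. Uniqueness can therefore hold only up to such changes.

**Theorem 5.3 (Rigidity).** Let $2k<p$ and suppose that $\|T_{f,\mu}\|_{\rm HS}^2=F(p,k)$. If $k=1$, or if $\mu$ is absolutely continuous with respect to $\mu_*$, then $f$ is an affine image of $f_*$. For $k=1$, the optimal token laws are thus exactly the uniform distributions on solid ellipsoids.

*Proof.* Make the Gaussian replacement from the proof of Theorem 4.3, and let $J\to\infty$ in Lemma 4.2. All remainder terms are nonnegative, so $T=\sum_j\lambda_j\Pi_j$ and every $\Delta_j(T)$ is zero. In particular, $T$ is injective on polynomials. It would annihilate any added Gaussian coordinate, so $Z=\mathbb R^p$ and no replacement took place.

By (4.1), $\mu$-almost every $V$ has the following property:

$(*)$ For every $j$, the restriction of $E_V$ to $\mathcal P_j$ is the orthogonal projection onto $\mathcal P_j(V)$.

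After an affine change, which preserves the hypotheses, assume $\mathbb EX=0$ and $\mathrm{Cov}(X)=I$. Then $(*)$ with $j=1$ gives $\mathbb E[X\mid P_VX]=P_VX$. Put $a_r(\theta)=\mathbb E(\theta\cdot X)^r$. For $\theta\in V$ and $r\ge1$ it follows that

$$\nabla a_r(\theta)=r\,\mathbb E[(\theta\cdot X)^{r-1}X]\in V.\tag{5.5}$$

**Step 1: the moments are rotation invariant.** It suffices to show that $\nabla a_r(\theta)$ is parallel to $\theta$ for all $\theta\ne0$.

Suppose $\mu$ is absolutely continuous. For each $\theta$, the map $V\mapsto(I-P_V)\nabla a_r(P_V\theta)$ is real analytic on the connected manifold $\mathrm{Gr}(p,k)$ and vanishes on a set of positive measure. So (5.5) holds for every $V$. The subspaces containing $\theta$ intersect in $\mathbb R\theta$, as required.

Suppose instead that $k=1$. Let $\Theta$ be the set of unit vectors whose lines satisfy $(*)$. The powers $(\theta\cdot x)^j$, $\theta\in\Theta$, span the homogeneous polynomials of degree $j$. Otherwise some nonzero $g\in\mathcal O_j$ would be orthogonal to all the corresponding spaces $\mathcal P_j(V)$, giving $Tg=0$.

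For $q$ homogeneous of degree $j$ we have $q(\partial)(\theta\cdot x)^j=j!\,q(\theta)$. Hence no nonzero homogeneous polynomial vanishes on $\Theta$. By (5.5), the homogeneous polynomials $\theta_i\partial_la_r-\theta_l\partial_ia_r$ vanish on $\Theta$, so they vanish identically.

**Step 2: the radial moments.** Put $R_r=\mathbb E|X|^{2r}$. By Step 1,

$$\mathbb E\big[|X|^{2l}|P_VX|^{2r}\big]=\frac{(k/2)_r}{(p/2)_r}R_{l+r}.$$

Step 1 also shows that $g=|x|^2-p$ lies in $\mathcal O_2$, and that its projection onto $\mathcal P_2(V)$ is $\beta(|P_Vx|^2-k)$ with $\beta$ independent of $V$. For $V$ satisfying $(*)$, this projection is $E_Vg$. Comparing constant terms in $Tg=\lambda_2g$ gives $\beta=(k+1)/(p+1)$.

Now take the inner products of $g$ and of $E_Vg$ with $|P_Vx|^{2r}$. They are equal, so

$$R_{r+1}-pR_r=\beta\Big(\frac{k+2r}{p+2r}R_{r+1}-kR_r\Big),$$

which simplifies to

$$\frac{R_{r+1}}{R_r}=(p+k+1)\,\frac{p+2r}{p+k+1+2r}.$$

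These are the moments of $p+k+1$ times a $\mathrm{Beta}(p/2,(k+1)/2)$ variable. Together with Step 1, this shows that $X/\sqrt{p+k+1}$ has the same moments as $f_*$. A compactly supported law is determined by its moments. ∎

## 6. Consequences for Architecture: Head Count and Head Dimension

### 6.1 A Fixed Number of Heads

**Theorem 6.1 (Nonlinear Welch Bound).** Let $f$ have all moments and let $H\ge2$. For any $V_1,\dots,V_H\in\mathrm{Gr}(p,k)$,

$$\frac1{H(H-1)}\sum_{h\ne h'}\big(1+\chi^2(V_h,V_{h'})\big)\ \ge\ F_H:=\sum_{j\ge0}M_j\,\frac{(H\lambda_j-1)_+}{H-1}.\tag{6.1}$$

For localizing heads with these ranges, the lower limit of the average of $C_n(W_h,W_{h'})$ over $h\ne h'$ obeys the same bound. Moreover, $F_H\uparrow F(p,k)$ as $H\to\infty$, and for $f=f_*$ some $H$ subspaces make the left side of (6.1) at most $F(p,k)$.

*Proof.* Let $J$ be the largest index with $H\lambda_J>1$. Let $A_h$ be the orthogonal projection onto $\mathcal P_J(V_h)$, and put $A=H^{-1}\sum_hA_h$. For $j\le J$, each $A_h$ fixes $\mathcal P_j(V_h)$, so $\Delta_j(A)\ge0$ as in (4.1). Lemma 4.2 gives

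$$H^2\sum_{j\le J}M_j\lambda_j\le H^2\|A\|_{\rm HS}^2=H\sum_{j\le J}M_j+\sum_{h\ne h'}\|A_hA_{h'}\|_{\rm HS}^2.$$

Since $A_hA_{h'}=A_hE_{V_h}E_{V_{h'}}A_{h'}$, Proposition 3.3 gives (6.1) and the statement about $C_n$. The limit of $F_H$ follows from monotone convergence.

Finally, for $f=f_*$, two applications of Tonelli's theorem give

$$\iint\|E_VE_{V'}\|_{\rm HS}^2\,d\mu_*\,d\mu_*=\int\|E_VT_*^{1/2}\|_{\rm HS}^2\,d\mu_*=\operatorname{tr}T_*^2=F(p,k).$$

So the left side of (6.1) has mean $F(p,k)$ over independent uniform subspaces. ∎

**Remark 6.1 (Comparison with the classical bound).** The term $j=0$ in (6.1) is the baseline $1$. The term $j=1$ is

$$\frac{k\,(Hk-p)_+}{p\,(H-1)},$$

which is the Conway-Hardin-Sloane bound on the average of $\sum_i\cos^2\theta_i$. It appears exactly when orthogonal heads cease to fit. A further term appears each time $H$ passes a threshold $(p)_j/(k)_j$. At that point the heads together carry more forms of degree $j$ than the token space can hold independently.

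### 6.2 Gaussian Tokens

**Proposition 6.2 (Gaussian tokens lose one dimension).** If $f$ is a Gaussian density on $\mathbb R^p$, then

$$\inf_\mu\|T_{f,\mu}\|_{\rm HS}^2=F(p-1,k).$$

*Proof.* We may take $f$ to be standard. The operator $T_{f,\mu_*}$ is an average of unitary conjugates of $T_{f,\mu}$, so $\mu_*$ minimizes the norm. As in the preceding proof, its squared norm is the mean of $1+\chi^2(V,V')$ over independent uniform subspaces.

In principal coordinates the two keys form $k$ independent normal pairs with correlations $\cos\theta_i$. Hence $1+\chi^2=\prod_i\sin^{-2}\theta_i$. This is infinite if $2k>p$.

For $2k\le p$, the variable $\prod_i\sin^2\theta_i$ has Wilks's distribution. It is a product of independent $\mathrm{Beta}((p-k-i+1)/2,\,k/2)$ variables, $i=1,\dots,k$ (Muirhead, 1982). Its reciprocal has mean

$$\prod_{i=1}^k\frac{p-1-i}{p-1-k-i}$$

if $p\ge2k+2$, and infinite mean otherwise. In each case this is $F(p-1,k)$. ∎

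**Remark 6.2 (Three regimes of head dimension).** For $2k<p$, each factor in (1.1) lies between $e^{k/p}$ and $e^{k/(p-2k)}$. Thus

$$e^{k^2/p}\le F(p,k)\le e^{k^2/(p-2k)}.$$

*(i)* If $k=o(\sqrt p)$, the floor tends to $1$. Arbitrarily many heads can be almost fully decorrelated on average.

*(ii)* If $\sqrt p\ll k<p/2$, variance of order $1/n$ is possible, but its constant is at least exponential in $k^2/p$ for every token density.

*(iii)* If $k\ge p/2$, no token density and no number of localizing heads gives variance of order $1/n$.

At $p=2k+1$ the token distribution affects the rate itself. Gaussian tokens force $\mathrm{VIF}_n\to\infty$, whereas $f_*$ allows $\mathrm{VIF}_n\to\binom{2k}{k}$.

## 7. Discussion and Open Problems

### 7.1 Summary

The least asymptotic variance inflation of an average of localizing NW heads, over all token densities and all head arrangements, is exactly $F(p,k)$. The obstruction is that a head spans $M_j$ of the $N_j$ dimensions of forms of degree $j$, so many heads must overlap in every degree. The density $f_*$ with uniform heads spreads this overlap evenly in all degrees at once.

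These results concern variance. A head estimates $E_Vm$, and the limiting ensemble estimates $T_{f,\mu}m$, which generally differs from $m$. The floor bounds the mean squared error from below for every $m$, but we do not claim that $f_*$ minimizes that error for a given nonconstant target. All limits in $n$ are taken with $p$ and $k$ fixed.

### 7.2 Open Problems

1. **Singular head distributions.** Does Theorem 5.3 hold for $k\ge2$ without absolute continuity?

2. **Exact constants for fixed $H$.** The optimal value in (6.1) lies between $F_H$ and $F(p,k)$. We do not know it in general when $Hk>p$.

3. **Signed weights and normalized keys.** Our lower bound uses $\alpha_h\ge0$ and keys that are linear in the token. The floor for signed combinations, or for keys normalized to unit length, remains to be found.
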